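# Auxiliary Components and Pathwidth: The Minimum Number of External Inputs for Diffusively-Coupled Networks with Unknown Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** A state node in one component of a network can play the role of an external input for another component. This paper asks how many external inputs remain necessary when the designer may attach any such component. A connected undirected diffusively-coupled network with unknown, unbounded edge weights is merged with a fixed finite-dimensional linear time-invariant (LTI) system, and the merged system must be controllable for all weights. If the weights are only known to be nonzero, we prove that the minimum number of external inputs is exactly the proper pathwidth of the graph. Two-node paths attain this number, and no LTI component does better, even if it reads and drives every node. If the edge signs are known, the minimum lies between $\mathrm{pw}/8$ and $\mathrm{pw}+1$ for every sign pattern, where $\mathrm{pw}$ is the pathwidth. We also show that this lower bound must lose some constant factor.

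## I. Introduction

Strong structural controllability [3] and sign controllability [4] ask that a network be controllable for all edge weights with a given zero pattern or sign pattern. For diffusive couplings, Park et al. [1], [2] studied a sufficient condition based on *dedicated nodes*, called strong sign controllability. It is equivalent to the zero forcing condition of [5]. They observed that when two components are merged, a state node of one can act as an input of the other, and they called it a *component input node*.

In [1], [2] the components are given. Here the designer may add components, which leads to the following question.

> How many of the external inputs of a network can be replaced by component inputs?

If the weights are known, all but one can be replaced, since feedback reduces a controllable system to a single input by Heymann's lemma [8]. We require one component that works for all weights. The answer is then governed by the pathwidth of the graph.

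### A. Research Flow

The closest earlier result is due to Barioli et al. [9]. They proved that the least zero forcing number among the graphs containing $\mathcal G$ as a minor is the proper pathwidth of $\mathcal G$, a parameter of Takahashi, Ueno and Kajitani [10]. This essentially settles the question when the merged graph must pass the zero forcing test. Our merging process is an adaptation of their color change rule.

The main work of this paper is the converse for components of every kind, to which the existing tools do not apply. Zero forcing is not a necessary condition when some coefficients are chosen by the designer. Nor is it necessary when the signs are known [6], or for positively weighted Laplacian dynamics [7]. Eigenvalue multiplicity gives lower bounds without feedback, but feedback can split multiple eigenvalues. The multiplicities that are stable in the sense of the strong Arnold property are at most two on trees [11], whereas the pathwidth of trees is unbounded. Other work on modifying a network concerns edge changes that preserve strong structural controllability [12], or added dynamics for generic controllability [13].

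We use the fact that a fixed component is only a small perturbation of a network with large weights. From any component that works, we then extract a node ordering of small width.

### B. Contributions

Throughout, the graph is connected, the weights have no a priori bound, the component is LTI and independent of the weights, and the whole merged system must be controllable.

- For unknown signs, the minimum number of external inputs equals the proper pathwidth (Theorem 2). Thus a precisely tuned compensator of any order saves no more inputs than two-node paths with unknown weights (Theorem 1).
- For every known sign pattern, the minimum lies between $\mathrm{pw}/8$ and $\mathrm{pw}+1$. It is at least $\mathrm{pw}/4$ when all signs agree, as in consensus networks (Theorem 3).
- These factors cannot be improved to $1-o(1)$, even for positive weights (Theorem 4).
- A chain of paths and cycles joined by single edges needs at most two external inputs (Corollary 1). Without added components, [1, Theorem 4] uses $c+1$ inputs for a class of such chains with $c$ cycles.

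### C. Paper Organization

Section II formulates the problem. Section III gives the merging process, and Section IV proves the lower bounds. Sections V and VI contain examples and conclusions.

## II. Preliminaries and Problem Formulations

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a simple undirected graph with $n\ge2$ state nodes, connected unless stated otherwise. Orient the edges arbitrarily, and let $c_e\in\mathbb R^n$ be the incidence vector of $e$, with entries $+1$ and $-1$ at its ends. For weights $a\in\mathbb R^{\mathcal E}$, the network is
$$\dot x=L(a)x,\qquad L(a)=-\Delta(a),\qquad \Delta(a)=\sum_{e\in\mathcal E}a_ec_ec_e^T .$$
Let $\mathcal W(\mathcal G)$ be the set of weight vectors with no zero entry. For $\sigma\in\{+,-\}^{\mathcal E}$, let $\mathcal W(\mathcal G,\sigma)$ be the set of those with sign pattern $\sigma$.

**Definition 1** (Dedicated node [1]). Suppose that each external input node is joined to one state node. A dedicated node of a set $\alpha$ of state nodes is a state or input node outside $\alpha$ with exactly one edge to $\alpha$. The graph is *strongly sign controllable* (SSC) if every nonempty $\alpha$ has a dedicated node.

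An SSC graph is controllable for all nonzero weights. Indeed, suppose an eigenvector vanished at all driven nodes. Its support would have a dedicated state node, and the eigenvalue equation would fail at that node. The Popov–Belevitch–Hautus (PBH) test gives the claim.

**Definition 2** (Auxiliary component). An auxiliary component with $m$ external inputs consists of constant real matrices $K_{ij}$ and $B_i$, which define the merged system
$$\begin{bmatrix}\dot x\\ \dot z\end{bmatrix}=\begin{bmatrix}L(a)+K_{11}&K_{12}\\ K_{21}&K_{22}\end{bmatrix}\begin{bmatrix}x\\ z\end{bmatrix}+\begin{bmatrix}B_1\\ B_2\end{bmatrix}u,\qquad u\in\mathbb R^m. \tag{1}$$
The state $z$ may have any finite dimension, including zero. Let $\kappa(\mathcal G)$ be the least $m$ for which some component makes (1) controllable for all $a\in\mathcal W(\mathcal G)$. Define $\kappa(\mathcal G,\sigma)$ in the same way using $\mathcal W(\mathcal G,\sigma)$.

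This model covers attached diffusive networks, static and dynamic feedback, and inputs shared among several nodes. Clearly $\kappa(\mathcal G,\sigma)\le\kappa(\mathcal G)$.

A *path decomposition* is a sequence of node sets, called bags, such that every edge lies in a bag and every node lies in a nonempty interval of bags. The pathwidth $\mathrm{pw}(\mathcal G)$ is the least possible size of the largest bag, minus one. We give the empty graph pathwidth zero.

**Definition 3** (Front). Given an ordering of $\mathcal V$, the front $F(v)$ consists of $v$ and all nodes before $v$ that have a neighbor after $v$. The width of the ordering is $\max_v|F(v)|$. The least width of an ordering is $\omega(\mathcal G)$.

**Lemma 1.** *We have $\mathrm{pw}(\mathcal G)\le\omega(\mathcal G)\le\mathrm{pw}(\mathcal G)+1$. Moreover, for $1\le k\le n$, an ordering $v_1,\dots,v_n$ has width at most $k$ if and only if there are distinct nodes $p_{k+1},\dots,p_n$ such that $p_j$ precedes $v_j$ and has no neighbor after $v_j$.*

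*Proof.* Let $S_j$ be the set of nodes among $v_1,\dots,v_j$ with a neighbor after $v_j$. By [14], the minimum of $\max_j|S_j|$ over all orderings is the pathwidth. The first claim follows from $S_j\subseteq F(v_j)\subseteq S_j\cup\{v_j\}$.

There are exactly $j-|F(v_j)|$ candidates for $p_j$, and each remains a candidate for all later indices. If the width is at most $k$, distinct candidates can therefore be chosen greedily. Conversely, $p_{k+1},\dots,p_j$ are $j-k$ candidates for index $j>k$, so $|F(v_j)|\le k$. For $j\le k$ this bound is trivial. ∎

The choice of the nodes $p_j$ is the color change rule of [9], where the least feasible $k$ is shown to be the proper pathwidth. Hence $\omega(\mathcal G)$ is the proper pathwidth. Our proofs use only Definition 3 and Lemma 1.

## III. Strongly Sign Controllable Graphs with Auxiliary Components

As in [1], a path with symmetric weights is a *sym-path*, and an edge between two components is a *bridge edge*.

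**Algorithm 1** (Merging process).

1. Take an ordering $v_1,\dots,v_n$ of width $k=\omega(\mathcal G)$, and nodes $p_j$ as in Lemma 1.
2. Connect external input nodes to $v_1,\dots,v_k$.
3. Let $J$ be the set of indices $j>k$ for which $p_j$ is not adjacent to $v_j$.
4. For each $j\in J$, add a two-node sym-path $r_js_j$ with bridge edges $p_jr_j$ and $s_jv_j$.

The node $s_j$ serves as a component input node for $v_j$.

**Theorem 1.** *The output of Algorithm 1 is SSC with $\omega(\mathcal G)$ external input nodes. With one more external input node, the added components can be replaced by a single sym-path, with at most two bridge edges at each node of $\mathcal G$.*

*Proof.* It suffices to list the state nodes so that each undriven node $w$ has a *parent*, meaning an earlier neighbor whose other neighbors all precede $w$. The first node of any nonempty $\alpha$ then has an external input node or a parent, and that node is dedicated for $\alpha$.

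List $v_1,\dots,v_n$, and insert $r_j,s_j$ directly before $v_j$ for each $j\in J$. If $p_j=v_i$, its neighbors in $\mathcal G$ lie among $v_1,\dots,v_j$. Since the nodes $p_j$ are distinct, its only possible new neighbors are $s_i$ and $r_j$. Thus $p_j$ is a parent of $v_j$ when $j\notin J$. When $j\in J$, the nodes $r_j,s_j,v_j$ have parents $p_j,r_j,s_j$, respectively.

For the second claim, let $J=\{j_1<\dots<j_h\}$ be nonempty. Add the edges $r_{j_l}s_{j_{l+1}}$ for $l<h$, and drive $s_{j_1}$. List $s_{j_1}$ first. Put $r_{j_l}$ directly before $v_{j_l}$, and $s_{j_{l+1}}$ directly after it. Then $r_{j_l},v_{j_l},s_{j_{l+1}}$ have parents $p_{j_l},s_{j_l},r_{j_l}$, respectively, and the other parents are unchanged. ∎

Fixing the added weights gives a component of the form (1). Hence
$$\kappa(\mathcal G,\sigma)\le\kappa(\mathcal G)\le\omega(\mathcal G)\le\mathrm{pw}(\mathcal G)+1. \tag{2}$$

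## IV. Minimum External Input Nodes over All Auxiliary Components

### A. Elimination of the Component

**Definition 4** (Protected family). A set $\mathcal W$ of weight vectors is *$m$-protected* if there are real matrices $E_t\to0$ and subspaces $X_t\subseteq\mathbb R^n$ of codimension at most $m$, indexed by integers $t\to\infty$, such that
$$(\Delta(a)-I+E_t)x\ne0\quad\text{for all }t,\ a\in\mathcal W,\ x\in X_t\setminus\{0\}. \tag{3}$$

**Lemma 2.** *Let $\mathcal W$ be closed under positive scaling. If a component with $m$ external inputs makes (1) controllable for all $a\in\mathcal W$, then both $\mathcal W$ and $-\mathcal W$ are $m$-protected.*

*Proof.* For real $\lambda$ of large modulus, put
$$K_\lambda=K_{11}+K_{12}(\lambda I-K_{22})^{-1}K_{21},\qquad B_\lambda=B_1+K_{12}(\lambda I-K_{22})^{-1}B_2 .$$
Suppose that $x\ne0$, $B_\lambda^Tx=0$ and $(\Delta(a)-I+K_\lambda^T/\lambda)x=0$. Since $L(-\lambda a)=\lambda\Delta(a)$, the row vector
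$$\big[\,x^T,\ \ x^TK_{12}(\lambda I-K_{22})^{-1}\big]$$
is a left eigenvector of (1) for the weights $-\lambda a$. It annihilates the input matrix, so $-\lambda a\notin\mathcal W$ by the PBH test.

The matrix $K_\lambda$ stays bounded as $|\lambda|\to\infty$. Take $E_t=K_\lambda^T/\lambda$ and $X_t=\ker B_\lambda^T$, with $\lambda=-t$ for $\mathcal W$ and $\lambda=t$ for $-\mathcal W$. ∎

We will take limits of subspaces. Any sequence of subspaces $U_t$ has a subsequence of constant dimension whose orthogonal projectors converge. The limit subspace has that dimension, and each of its vectors is a limit of vectors $x_t\in U_t$. Limits preserve inclusions. Finitely many sequences can be treated along one common subsequence.

### B. Networks with Unknown Signs

Assume in this subsection that $\mathcal W(\mathcal G)$ is $m$-protected. For a vector $y$ and a node set $P$, write $y(P)=\sum_{v\in P}y_v$. For each partition $\mathcal P$ of $\mathcal V$, define
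$$U_t(\mathcal P)=\{x\in X_t:\ [(\Delta(\mathbf 1)-I+E_t)x](P)=0\ \text{ for all }P\in\mathcal P\},$$
where $\mathbf 1$ denotes unit weights. Pass to a subsequence along which every $U_t(\mathcal P)$ has a limit $Y(\mathcal P)$. Then
$$\dim Y(\mathcal P)\ge n-m-|\mathcal P|. \tag{4}$$
Splitting one part in two adds one equation. It therefore replaces $Y(\mathcal P)$ by a subspace of codimension at most one in it. Letting $t\to\infty$ in the defining equations gives
$$y(P)=\sum_{vw\in\mathcal E,\ v\in P,\ w\notin P}(y_v-y_w)\qquad(y\in Y(\mathcal P),\ P\in\mathcal P). \tag{5}$$

**Definition 5** (Settled partition). An edge $vw$ is *flat* on a subspace $Y$ if $y_v=y_w$ for all $y\in Y$. A partition $\mathcal P$ is *settled* if each part induces a connected graph and every edge between different parts is flat on $Y(\mathcal P)$.

The partition $\{\mathcal V\}$ is settled. For a settled partition, (5) shows that $y(P)=0$ for all $y\in Y(\mathcal P)$ and $P\in\mathcal P$.

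**Lemma 3.** *Let $\mathcal P$ be settled, with $|\mathcal P|<n$. Some part can be split into $P',P''$ so that the new partition is settled and one of the following holds.*

1. *All edges between $P'$ and $P''$ are flat on $Y(\mathcal P)$.*
2. *Exactly one of these edges is not flat on $Y(\mathcal P)$, and $y(P')=y(P'')=0$ for all $y\in Y(\mathcal P)$.*

*Proof.* Put $Y=Y(\mathcal P)$. For each part $P$, let $\Gamma_P$ be the graph on $P$ formed by the edges that are not flat on $Y$.

Suppose some $\Gamma_P$ is disconnected. Contract its connected components inside $\mathcal G[P]$, and take a leaf of a spanning tree of the result. Let $P'$ be the corresponding node set and $P''=P\setminus P'$. Both sets induce connected graphs, the new partition is settled, and case 1 holds.

Now let all $\Gamma_P$ be connected. Suppose one of them has a cut edge $e$ whose sides $P',P''$ satisfy $y(P')=0$ on $Y$. Split the part at $e$. Equation (5), applied to $P'$ in the new partition, shows that $e$ becomes flat. So the new partition is settled and case 2 holds.

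Assume that neither split is available. A real vector space is not a finite union of proper subspaces. Hence there is $y\in Y$ such that

- $c_e^Ty\ne0$ for every non-flat edge $e$, and
- $y(P')\ne0$ for each side $P'$ of each cut edge of each $\Gamma_P$.

Some part has at least two nodes, so a non-flat edge exists and $y\ne0$.

Since each $\Gamma_P$ is connected and $y(P)=0$, we can write $y=\sum f_ec_e$, summing over the non-flat edges. On a cut edge, $f_e=\pm y(P')\ne0$. Every other non-flat edge lies on a cycle of its $\Gamma_P$, so after adding a generic circulation all $f_e$ are nonzero. Put $a^0_e=f_e/(c_e^Ty)$ on non-flat edges and $a^0_e=1$ on flat edges. Then $a^0\in\mathcal W(\mathcal G)$ and $\Delta(a^0)y=y$.

Choose $x_t\in U_t(\mathcal P)$ with $x_t\to y$. The residual $\rho_t=(\Delta(a^0)-I+E_t)x_t$ tends to zero. Since $a^0$ differs from $\mathbf 1$ only on edges inside parts, $\rho_t(P)=0$ for every part. Thus $\rho_t=\sum g_e^tc_e$ over the non-flat edges, with coefficients $g^t_e\to0$. On those edges, replace $a^0_e$ by
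$$a^t_e=a_e^0-\frac{g_e^t}{c_e^Tx_t},$$
and keep the other weights. For large $t$ all weights are nonzero and $(\Delta(a^t)-I+E_t)x_t=0$. This contradicts (3). ∎

Repeated splitting yields the ordering we need.

**Theorem 2.** *For every connected graph with $n\ge2$ nodes, $\kappa(\mathcal G)=\omega(\mathcal G)$.*

*Proof.* Put $m=\kappa(\mathcal G)$. By (2), it suffices to find an ordering of width at most $m$.

*Step 1: the blocks of the ordering.* Lemmas 2 and 3 give settled partitions $\mathcal P_1,\dots,\mathcal P_n$ with $|\mathcal P_i|=i$, each obtained from the previous one by a split as in Lemma 3. Put $Y_i=Y(\mathcal P_i)$, and let $Z_i$ be the set of nodes at which all vectors of $Y_i$ vanish. The parts of $\mathcal P_n$ are singletons with zero sum, so $Z_1\subseteq\dots\subseteq Z_n=\mathcal V$.

Call a part of $\mathcal P_i$ *null* if it lies in $Z_i$, and let $d_i$ be the number of null parts. By flatness, all neighbors of a null part also lie in $Z_i$. Vectors in $Y_i$ vanish on $Z_i$ and have zero sum on each of the other $i-d_i$ parts. These conditions are linearly independent. Comparison with (4) gives
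$$|Z_i|\le m+d_i. \tag{6}$$

If $Z_1=\mathcal V$, then $m\ge n-1$, and every ordering has width at most $n-1$. Otherwise $d_1=0$ and $|Z_1|\le m$. List $Z_1$ first, followed by the blocks $Z_{i+1}\setminus Z_i$ in increasing order of $i$. Nodes in $Z_1$ have fronts of size at most $m$. It remains to order each nonempty block.

*Step 2: the order within a block.* For a nonempty block we have $Y_i=Y_{i+1}\oplus\mathbb Ry$ for some $y$. This vector is zero on $Z_i$ and nonzero at every node of the block. List the block nodes with $y_v>0$ before those with $y_v<0$, and call them positive and negative nodes. The sign of $y$ and the order within each group are specified below where they matter. These choices will not depend on the node $v$ whose front is being bounded.

Let $v$ be a node of the block, and call a node of $Z_{i+1}\setminus F(v)$ *free*. A node of $Z_{i+1}$ is free if it comes after $v$, or if it comes before $v$ and has no neighbor after $v$. Since $F(v)\subseteq Z_{i+1}$, by (6) it suffices to find $d_{i+1}$ free nodes.

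From now on, null parts are those of $\mathcal P_{i+1}$, and $P',P''$ are its two new parts. An edge leaving a null part has both ends in $Z_{i+1}$. The vector $y$ has equal values at these ends, unless the edge is the non-flat edge $e$ of case 2.

If this edge $e$ exists and has both ends in $Z_{i+1}$, then $y$ differs at its ends. Choose the sign of $y$ so that one end is positive. If the other end is in $Z_i$, put the positive end first in the block. Otherwise put the two ends next to each other, which is possible whether their signs agree or not. Then $e$ never joins a node before $v$ to a node after $v$, so we may ignore it.

A null part $C$ now contains a free node in each of two situations.

- **(a) $y=0$ on $C$.** Then $C$ and its neighbors lie in $Z_i$, so all nodes of $C$ are free.
- **(b) $y$ takes both signs on $C$.** If a node of $C$ comes after $v$, it is free. Otherwise $v$ is negative. A positive node of $C$ is then free, since each of its neighbors lies in $C$ or is positive.

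Every null part with $y(C)=0$ falls under (a) or (b). This covers all null parts other than $P'$ and $P''$. It covers these two as well if $y(P')=0$, and in particular throughout case 2.

*Step 3: the case $y(P')\ne0$.* We are in case 1, so the sign of $y$ and the order within each group are still undecided. A flat edge joins $P'$ to $P''$, and $y(P'')=-y(P')\ne0$. Hence these parts are not both singletons. Choose their names and the sign of $y$ so that $|P'|\ge2$ and $y(P')>0>y(P'')$.

If $P'$ is null, put one of its positive nodes, $w$, last among the positive nodes. If (b) does not apply, then $y\ge0$ on $P'$ and its neighbors, so none of these nodes comes after $w$. When $v$ precedes $w$, the node $w$ is free. Otherwise every node of $P'\setminus\{v\}$ is free. So $P'$ contains a free node.

If $P''$ is null, we need one further free node, which we obtain by choosing the last node $\ell$ of the block. If $v\ne\ell$, then $\ell$ is free. If $v=\ell$, then every node of every null part is free, except $v$ itself.

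- If $|P''|\ge2$, let $\ell$ be a negative node of $P''$. Then $P''$ always contains a free node.
- If $P''=\{p\}$ and $P'$ is null, let $\ell=p$. Either $p$ is free, or $P'$ contains two free nodes.
- If $P''=\{p\}$ and $P'$ is not null, let $\ell$ be a neighbor of $p$ in $P'$. It is a negative node of the block and lies in no null part. Either $\ell$ or $p$ is free.

In all cases there are at least $d_{i+1}$ free nodes, and hence $|F(v)|\le m$. ∎

### C. Networks with Known Signs

Lemma 3 does not control the signs of the weights it constructs, so known signs require a different argument. We tune the edges of a matching to a common eigenvalue and couple them weakly. Their modes then behave like a network with adjustable self-loops. We first treat adjustable self-loops, and obtain a rank condition of the kind used to define rank-width [15].

**Lemma 4.** *Let $A_t\to A$ be real $p\times p$ matrices, and let $\tilde X_t\subseteq\mathbb R^p$ have codimension at most $m$. Suppose that for every bounded sequence of real diagonal matrices $D_t$, the matrix $A_t+D_t$ is injective on $\tilde X_t$ for all large $t$. Then the indices can be renumbered so that*
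$$\operatorname{rank}A[\{1,\dots,j-1\},\{j+1,\dots,p\}]\le m-1\qquad(1\le j\le p). \tag{7}$$

*Proof.* For an index set $S$, let $Y_S$ be the limit of $\{\xi\in\tilde X_t:(A_t\xi)_S=0\}$, along a common subsequence. Then $\dim Y_S\ge p-m-|S|$. Suppose that $|S|<p$ and that $Y_S$ vanishes on $S$, as it does for $S=\emptyset$.

We claim that $Y_S$ also vanishes at some index $j\notin S$. Otherwise some $y\in Y_S$ is nonzero at every index outside $S$. Take approximating vectors $\xi_t\to y$. Set $(D_t)_{ii}=-(A_t\xi_t)_i/(\xi_t)_i$ for $i\notin S$, and $(D_t)_{ii}=0$ for $i\in S$. This sequence is bounded and $(A_t+D_t)\xi_t=0$, a contradiction.

Let $S'$ be the complement of $S\cup\{j\}$. Vectors in $Y_S$ are supported on $S'$ and lie in the kernel of $A[S,S']$. Therefore
$$p-m-|S|\le p-|S|-1-\operatorname{rank}A[S,S'].$$
Take $j$ as the next index. Since $Y_{S\cup\{j\}}\subseteq Y_S$, the argument can be repeated. ∎

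The next proof uses two known ideas: generic ranks are bounded below by numbers of disjoint paths, as in [17], and small cuts along a layout give a decomposition of small width, as in [16].

**Lemma 5.** *Let $\mathcal W(\mathcal G,\sigma)$ be $m$-protected, where $\mathcal G$ need not be connected. Let $\{e_1,\dots,e_p\}$ be a maximal matching among the positive edges, and let $R$ be the set of unmatched nodes. Then*
$$\mathrm{pw}(\mathcal G)\le4m+\mathrm{pw}(\mathcal G[R]).$$

*Proof.* We may assume $p\ge1$.

*Step 1: weak coupling.* Choose positive numbers $\eta=\eta_t\to0$ with $E_t=o(\eta^2)$. Fix numbers $b_e$ of sign $\sigma_e$ on the edges outside the matching. Give each matching edge the weight $1/2$. Give every other edge the weight $\eta^kb_e$, where $k\in\{0,1,2\}$ is its number of matched ends. Let $\Delta_k=\sum b_ec_ec_e^T$, summed over the non-matching edges with $k$ matched ends.

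Let $Q$ have columns $c_{e_i}/\sqrt2$, and let $Q_+$ be its entrywise absolute value. The matrix in (3) is
$$N_t=QQ^T+\Delta_0-I+\eta\Delta_1+\eta^2\Delta_2+o(\eta^2).$$
Use the orthonormal basis formed by the columns of $Q$, the columns of $Q_+$, and the unit vectors of $R$. In this basis,
$$N_t\to\operatorname{diag}(0,\,-I,\,\Delta_R-I),\qquad \Delta_R=\Delta_0[R,R].$$
By maximality of the matching, all edges inside $R$ are negative. Thus $\Delta_R-I$ is negative definite.

For large $t$ we can therefore eliminate the last two groups of coordinates. Both $Q^T\Delta_1Q$ and $Q_+^T\Delta_1Q$ are diagonal, since each edge of $\Delta_1$ meets only one matching edge. So the Schur complement has the form $\Lambda_t+\eta^2A_t$, where $\Lambda_t\to0$ is diagonal and
$$A_t\to A(b)=Q^T\Delta_2Q-W^T(\Delta_R-I)^{-1}W. \tag{8}$$
Here $W$ consists of the rows of $\Delta_1Q$ indexed by $R$.

For $\xi\in\mathbb R^p$, let $T_t\xi\in\mathbb R^n$ be the vector with $Q$-coordinates $\xi$ that solves the eliminated equations. The linear map $T_t$ is injective, and $\tilde X_t=\{\xi:T_t\xi\in X_t\}$ has codimension at most $m$.

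Changing the matching weights by $\delta\in\mathbb R^p$ adds $2Q\operatorname{diag}(\delta)Q^T$ to $N_t$ and leaves $T_t$ unchanged. Given bounded diagonal matrices $D_t$, choose $2\operatorname{diag}(\delta)=\eta^2D_t-\Lambda_t$. Then $\delta\to0$, so all weights have the signs $\sigma$ for large $t$. The Schur complement becomes $\eta^2(A_t+D_t)$, and by (3) it is injective on $\tilde X_t$. By Lemma 4, $A(b)$ satisfies (7) after renumbering the matching edges.

*Step 2: from ranks to separators.* The minors of $A(b)$ are rational functions of $b$. Choose $b$, with the prescribed signs, so that every minor that is not identically zero is nonzero at $b$. Use the numbering that Step 1 gives for this $b$. Let $\mathcal H$ be obtained from $\mathcal G$ by contracting each $e_i$ to a node $i$.

Suppose that $\mathcal H-j$ has $h$ disjoint paths from $\{1,\dots,j-1\}$ to $\{j+1,\dots,p\}$. By shortening them, we may assume that their interiors lie in $R$. Represent each edge of these paths by one edge of $\mathcal G$. Let $b'$ equal $-1$ on those edges and zero elsewhere.

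At $b'$, the matrix $\Delta_R-I$ is negative definite and block diagonal, with an irreducible tridiagonal block for each nonempty path interior. The inverse of such a block has a nonzero entry linking its first and last nodes. A path consisting of one edge contributes $\pm1/2$ through $Q^T\Delta_2Q$. By (8), the submatrix of $A(b')$ indexed by the starts and ends of the paths is diagonal and nonsingular. The same minor is then nonzero at $b$, and (7) gives $h\le m-1$.

A *separation* of $\mathcal H$ is a pair $(\mathcal A,\mathcal B)$ of sets covering its nodes, with no edge between $\mathcal A\setminus\mathcal B$ and $\mathcal B\setminus\mathcal A$. Its order is $|\mathcal A\cap\mathcal B|$. Apply Menger's theorem in $\mathcal H-j$, and add $j$ to both sides. This gives a separation of order at most $m$ with
$$\{1,\dots,j\}\subseteq\mathcal A_j,\qquad\{j,\dots,p\}\subseteq\mathcal B_j. \tag{9}$$

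*Step 3: the path decomposition.* For each $j$, take a separation of minimum order subject to (9). The pair $(\mathcal A_j\cap\mathcal A_{j+1},\mathcal B_j\cup\mathcal B_{j+1})$ satisfies (9) for $j$, and $(\mathcal A_j\cup\mathcal A_{j+1},\mathcal B_j\cap\mathcal B_{j+1})$ satisfies it for $j+1$. Their orders have the same sum as the two original orders, so both are minimum. Making the second replacement for $j=1,2,\dots$ in turn, we may assume that the sets $\mathcal A_j$ increase and the sets $\mathcal B_j$ decrease.

Put $S_j=\mathcal A_j\cap\mathcal B_j$ and $S_0=S_{p+1}=\emptyset$. Let $\mathcal B_0$ and $\mathcal A_{p+1}$ be the whole node set. The bags $V_j=\mathcal A_{j+1}\cap\mathcal B_j$, $0\le j\le p$, form a path decomposition of $\mathcal H$. By (9), a node of $V_j$ outside $S_j\cup S_{j+1}$ lies in $R$. Such a node occurs in no other bag.

Let $R_1,R_2,\dots$ be an optimal path decomposition of $\mathcal G[R]$, with one empty bag if $R=\emptyset$. Replace $V_j$ by the sequence of bags $S_j\cup S_{j+1}\cup(R_l\cap V_j)$, $l=1,2,\dots$. Finally, replace each contracted node by its two original nodes. The result is a path decomposition of $\mathcal G$ with bags of size at most $4m+\mathrm{pw}(\mathcal G[R])+1$. ∎

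**Theorem 3.** *For every connected graph with $n\ge2$ nodes and every sign pattern $\sigma$,*
$$\tfrac18\,\mathrm{pw}(\mathcal G)\le\kappa(\mathcal G,\sigma)\le\mathrm{pw}(\mathcal G)+1 .$$
*If all edges have the same sign, then $\kappa(\mathcal G,\sigma)\ge\frac14\mathrm{pw}(\mathcal G)$.*

*Proof.* The upper bound is (2). Put $m=\kappa(\mathcal G,\sigma)$. By Lemma 2, both $\mathcal W(\mathcal G,\sigma)$ and $\mathcal W(\mathcal G,-\sigma)$ are $m$-protected. If all signs agree, apply Lemma 5 to the positive family. Then $\mathcal G[R]$ has no edges, so $\mathrm{pw}(\mathcal G)\le4m$.

In general, Lemma 5 gives $\mathrm{pw}(\mathcal G)\le4m+\mathrm{pw}(\mathcal G')$, where $\mathcal G'$ is the spanning subgraph formed by the edges inside $R$. These edges are all positive under $-\sigma$. Give every other edge the weight $-\sigma_e/t$, and absorb its contribution into $E_t$. This shows that the positive weights on $\mathcal G'$ form an $m$-protected family. A second use of Lemma 5 gives $\mathrm{pw}(\mathcal G')\le4m$. ∎

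Theorem 2 does not extend to known signs, even asymptotically. The following construction uses minimal hypergraphs that are not two-colorable, with a linear-algebra argument due to Seymour [18].

**Theorem 4.** *There are connected graphs of arbitrarily large pathwidth such that, with all edges positive, $\mathrm{pw}(\mathcal G)\ge(1+10^{-6})\,\kappa(\mathcal G,+)$.*

*Proof.* Let $s\ge1$ and $N=2\cdot10^5s$. Form $3N$ sets, each from three independent uniform points of $\{1,\dots,N\}$. The probability that some two-coloring leaves no set monochromatic is at most $2^N(3/4)^{3N}<1/2$. For $1\le f\le2s$ and $r=\lfloor3f/2\rfloor$, the probability that some $f$ of the sets cover fewer than $3f/2$ points is at most
$$\binom{3N}{f}\binom Nr\Big(\frac rN\Big)^{3f}\le\Big(70\sqrt{f/N}\Big)^f<4^{-f}.$$
These probabilities sum to less than one, so some family avoids all these events. Take a minimal subfamily $\mathcal T$ that is not two-colorable, and let $\Omega$ be its union. Form $\mathcal G$ from a clique on $\mathcal T$ and a clique on $\Omega$ by joining each set to its points.

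Drive all nodes of $\mathcal T$. An eigenvector $y$ vanishing on $\mathcal T$ satisfies $\sum_{v\in T}a_{Tv}y_v=0$ for each $T\in\mathcal T$. For a nonzero solution of these equations, every set meeting the support contains both signs. The remaining sets form a proper subfamily, which can be two-colored on the zeros of $y$. Together these colorings two-color $\mathcal T$, a contradiction.

Hence $\kappa(\mathcal G,+)\le|\mathcal T|\le6\cdot10^5s$. Since the equations have only the zero solution, $|\mathcal T|\ge|\Omega|$. The covering property then forces $|\mathcal T|>2s$.

In any path decomposition, each clique lies in a bag. Say $\mathcal T$ lies in bag $i_1$ and $\Omega$ in bag $i_2\ge i_1$. Order $\mathcal T$ by the last bag containing each node, and let $i$ be the last bag of the $2s$-th node. Bag $\min(i,i_2)$ contains the last $|\mathcal T|-2s+1$ nodes of $\mathcal T$. It also contains all points of the first $2s$ sets, and there are at least $3s$ of these. Thus $\mathrm{pw}(\mathcal G)\ge|\mathcal T|+s\ge(1+10^{-6})|\mathcal T|$. ∎

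**Remark 1.** The lower bounds need the weights to be unbounded. Let $L_0$ be the unit-weight Laplacian matrix of a path through all $n$ nodes, and drive one end. If the weights range over a bounded set, then $L_0+L(a)/\gamma$ is uniformly close to $L_0$ for large $\gamma$. Controllability is an open condition, so the feedback $K_{11}=\gamma L_0$ makes one input sufficient. Theorems 2 and 3 show that, below the stated numbers of inputs, no fixed component works for all bounds at once.

## V. Examples

### A. Sym-Pacti with Single Bridge Edges

A *sym-pactus* [1] is a chain of path and cycle components in which consecutive components are joined by matchings.

**Corollary 1.** *If consecutive components of a sym-pactus are joined by exactly one edge, then $\kappa(\mathcal G)\le2$. Equality holds if some component is a cycle.*

*Proof.* List the components in order. In each one, let $v$ and $w$ be the ends of the incoming and outgoing bridge edges. Take $v=w$ in the first and last components.

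For a cycle, list $v$, the interior of one arc from $v$ to $w$, then $w$, and then the interior of the other arc. For a path, list $v$, the tail beyond $v$, the nodes between $v$ and $w$, then $w$, and then the remaining tail. Traverse each stretch away from $v$, and list $v$ only once if $v=w$.

Apart from its own node, a front contains at most $v$ until $w$ has been listed, and at most $w$ afterwards. So the width is at most two. Width one is possible only if every edge joins consecutive nodes, which excludes cycles. Apply Theorem 2. ∎

Consider the 16-node sym-pactus of [1, Fig. 6]. It consists of the path $(1,2,3)$ and the cycles $(4,\dots,9)$, $(10,11,12)$ and $(13,\dots,16)$. Its bridge edges are $\{3,4\}$, $\{9,12\}$ and $\{11,16\}$. The design in [1] has four external inputs, at nodes $1,5,10,13$. The ordering
$$1,2,3,4,5,6,7,8,9,12,10,11,16,13,14,15$$
has width two, and we may take
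$$(p_3,\dots,p_{16})=(2,3,1,5,6,7,4,9,8,12,11,10,13,16).$$
Algorithm 1 drives nodes $1$ and $2$. It adds three two-node sym-paths, from $1$ to $5$, from $8$ to $10$, and from $10$ to $13$. By Theorem 2, no LTI component achieves controllability for all nonzero weights with a single external input.

### B. Stars, Trees and Grids

A star with $n\ge4$ nodes and unit weights has an eigenvalue of multiplicity $n-2$. It therefore needs at least $n-2$ inputs if the component uses no feedback, that is, if $K_{11}=0$ and $K_{21}=0$. Listing the center first gives width two, so two inputs suffice after merging.

Trees have pathwidth $O(\log n)$, and complete binary trees have pathwidth $\Theta(\log n)$ [19]. Thus $O(\log n)$ external inputs suffice for every tree. For complete binary trees this order is necessary under every sign pattern.

The $q\times q$ grid is a sym-pactus with $q$ path components. It has pathwidth $q$ [19], and its row-by-row ordering has width $q$. Hence $\kappa(\mathcal G)=q$, which is already attained by driving one side. Auxiliary components save nothing here when the signs are unknown, and at least $q/8$ inputs remain necessary for any known signs.

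## VI. Conclusion

We determined how far component inputs can replace external inputs in a connected diffusively-coupled network with unknown, unbounded weights. Over all fixed LTI components, the minimum number of external inputs is the proper pathwidth when the weights are only known to be nonzero. For known signs we determined it up to a constant factor. The best asymptotic constant $C$ in $\mathrm{pw}(\mathcal G)\le C\,\kappa(\mathcal G,\sigma)$ lies between $1+10^{-6}$ and $8$, and its value remains open.

## References

[1] N.-J. Park, S.-H. Kwon, Y.-B. Bae, B.-Y. Kim, K. L. Moore, and H.-S. Ahn, "Strong sign controllability of diffusively-coupled networks," arXiv:2205.05275, 2022.

[2] N.-J. Park, S.-H. Kwon, Y.-B. Bae, B.-Y. Kim, K. L. Moore, and H.-S. Ahn, "Composition rules for strong structural controllability and minimum input problem in diffusively-coupled networks," arXiv:2405.05557, 2024.

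[3] H. Mayeda and T. Yamada, "Strong structural controllability," *SIAM J. Control Optim.*, vol. 17, pp. 123–138, 1979.

[4] M. J. Tsatsomeros, "Sign controllability: Sign patterns that require complete controllability," *SIAM J. Matrix Anal. Appl.*, vol. 19, pp. 355–364, 1998.

[5] N. Monshizadeh, S. Zhang, and M. K. Camlibel, "Zero forcing sets and controllability of dynamical systems defined on graphs," *IEEE Trans. Autom. Control*, vol. 59, pp. 2562–2567, 2014.

[6] S. S. Mousavi, M. Haeri, and M. Mesbahi, "Strong structural controllability of signed networks," in *Proc. IEEE Conf. Decision and Control*, 2019, pp. 4557–4562.

[7] L. Ballotta et al., "Sparsity in control problems: Recent trends and open challenges," arXiv:2610.09787, 2026.

[8] M. Heymann, "Comments 'On pole assignment in multi-input controllable linear systems'," *IEEE Trans. Autom. Control*, vol. 13, pp. 748–749, 1968.

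[9] F. Barioli, W. Barrett, S. M. Fallat, H. T. Hall, L. Hogben, B. Shader, P. van den Driessche, and H. van der Holst, "Parameters related to tree-width, zero forcing, and maximum nullity of a graph," *J. Graph Theory*, vol. 72, pp. 146–177, 2013.

[10] A. Takahashi, S. Ueno, and Y. Kajitani, "Mixed searching and proper-path-width," *Theoret. Comput. Sci.*, vol. 137, pp. 253–268, 1995.

[11] F. Barioli, S. Fallat, and L. Hogben, "A variant on the graph parameters of Colin de Verdière: Implications to the minimum rank of graphs," *Electron. J. Linear Algebra*, vol. 13, pp. 387–404, 2005.

[12] S. S. Mousavi, M. Haeri, and M. Mesbahi, "Strong structural controllability under network perturbations," arXiv:1904.09960, 2019.

[13] M. Peruzzo, G. Baggio, and F. Ticozzi, "Obtaining structural network controllability with higher-order local dynamics," arXiv:2504.17417, 2025.

[14] N. G. Kinnersley, "The vertex separation number of a graph equals its path-width," *Inform. Process. Lett.*, vol. 42, pp. 345–350, 1992.

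[15] S. Oum and P. Seymour, "Approximating clique-width and branch-width," *J. Combin. Theory Ser. B*, vol. 96, pp. 514–528, 2006.

[16] M. Vatshelle, "New width parameters of graphs," Ph.D. dissertation, University of Bergen, 2012.

[17] J. W. van der Woude, "A graph-theoretic characterization for the rank of the transfer matrix of a structured system," *Math. Control Signals Systems*, vol. 4, pp. 33–40, 1991.

[18] P. D. Seymour, "On the two-colouring of hypergraphs," *Quart. J. Math.*, vol. 25, pp. 303–312, 1974.

[19] H. L. Bodlaender, "A partial $k$-arboretum of graphs with bounded treewidth," *Theoret. Comput. Sci.*, vol. 209, pp. 1–45, 1998.
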